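# Merge-stable Clustering: a Tight $\log^2 n$ Bound for Data Points in a Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-sets$^+$ algorithm partitions a semi-metric space into $K$ sets, any two of which are clusters in isolation. In this paper, we ask for how many sets this guarantee can be made to survive arbitrary merging. We call a partition *merge-stable* if any two disjoint unions of its sets are clusters in isolation. For semi-metric spaces, the worst-case answer is two. For metric spaces with $n$ points, we show that the worst-case answer is $\Theta(\log^2 n)$. Every such space has a merge-stable partition into at least $c\log^2 n$ sets, where $c>0$ is an absolute constant, and some space with all distances in $[1,2]$ admits only $O(\log^2 n)$ sets. If the ratio of the largest distance to the smallest is at most $n^{1/1000}$, the sets can be taken to have asymptotically equal sizes. The lower bound is an existence result, and its partitions are not those of the K-sets$^+$ algorithm.

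**keywords:** Clustering; metric spaces; energy distance

## I. Introduction

The sets returned by a clustering algorithm are often merged afterwards, for instance to build a hierarchy or to compare one group of clusters with another. It is therefore natural to ask whether a guarantee proved for the original sets still holds for the merged ones.

Chang, Liao, Chen and Liou [1] gave a parameter-free definition of a cluster in a metric space and proposed the K-sets algorithm. Chang, Chang, Lee and Liou [2] extended the theory to semi-metric spaces. For every $K\le n$, their K-sets$^+$ algorithm finds a partition into $K$ sets in which each pair of sets is a pair of clusters once the other points are removed. This guarantee says nothing about unions of the sets. We study the following question:

*How many sets can a partition have if the guarantee is to hold after any sequence of merges?*

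We call such partitions merge-stable. To our knowledge the question has not been considered before, and the results of [1], [2] guarantee only two sets. The hierarchical algorithm of [1] does return a merge-stable partition, but it has no control over the number of sets (Remark 4).

Our first contribution is a pair of upper bounds. Without the triangular inequality, three sets may be impossible however large $n$ is (Proposition 2). With it, there are spaces that allow only $O(\log^2 n)$ sets (Theorem 3(ii)).

Our second and main contribution is the matching lower bound for every metric space (Theorem 3(i)). The usual way to make all unions clusters is to require a positive semi-definite matrix of cohesion measures between the sets. In the worst case, that approach cannot give more than $O(\log n)$ sets. We obtain the second logarithmic factor by placing about $\log^2 n$ sets in about $\log n$ positive directions of the cohesion matrix, in such a way that no two unions have nearby centroids. For well-spread data points, we show that if those directions are missing, a corrected random partition works instead. Two reductions then handle data with many scales and with outliers.

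The quantity that decides whether two sets are clusters is their energy distance [3]. It is always nonnegative in spaces of negative type [4], such as Euclidean spaces, so the question concerns general metrics. Metric Ramsey theory finds large nearly Euclidean subsets [5], [6] and quotients [7] of such spaces. Those results allow distortion, which does not preserve the sign of an energy distance. The numbers of positive and negative eigenvalues associated with a metric are studied in [8], [9]. In particular, Gomi [9] relates them to the theorem of Danzer and Grünbaum [10] on non-obtuse sets, whose argument with shrunken copies is the model for our Lemma 5.

## II. Merge-stable partitions

### A. Clusters in isolation

Let $\Omega$ be a set of $n$ points. A *semi-metric* is a symmetric nonnegative function $d$ with $d(x,x)=0$. A *metric* also satisfies the triangular inequality and is positive on distinct points. Write $\bar d(A,B)$ for the average of $d$ over $A\times B$, and let
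$$e(A,B)=2\bar d(A,B)-\bar d(A,A)-\bar d(B,B).$$
The *cohesion matrix* $G$ of a set $T$ has the entries
$$g(x,y)=\bar d(x,T)+\bar d(y,T)-\bar d(T,T)-d(x,y),\qquad x,y\in T.$$
A nonempty set $S\subseteq T$ is a *cluster* of $T$ if $\sum_{x,y\in S}g(x,y)\ge0$. By [2, Theorem 3], two disjoint nonempty sets $A$ and $B$ are clusters in isolation, i.e., clusters of $A\cup B$, if and only if $e(A,B)\ge0$.

**Definition 1 (Merge-stability).** For disjoint nonempty sets $S_1,\dots,S_K$, let $S_I=\bigcup_{k\in I}S_k$. The family is *merge-stable* if
$$e(S_I,S_J)\ge0\quad\text{for all disjoint nonempty } I,J\subseteq\{1,\dots,K\}.$$
Let $K^*(\Omega)$ be the largest number of sets in a merge-stable partition of $\Omega$.

Merging two sets preserves merge-stability. Thus a merge-stable partition into $K$ sets exists exactly when $1\le K\le K^*(\Omega)$. From now on, $I$ and $J$ denote disjoint nonempty index sets unless stated otherwise.

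Let $\mu_A$ be the uniform probability vector on $A$, and let $\mu_x=\mu_{\{x\}}$. Put
$$Q(\nu,\nu')=-\sum_{x,y}d(x,y)\nu(x)\nu'(y),\qquad Q(\nu)=Q(\nu,\nu).$$
Then $e(A,B)=Q(\mu_A-\mu_B)$.

### B. Semi-metric spaces

**Proposition 2.** For every $n\ge2$, the minimum of $K^*(\Omega)$ over semi-metric spaces with $n$ points is $2$.

*Proof.* With $K=2$, the K-sets$^+$ algorithm returns two clusters [2, Theorem 7]. Conversely, let one pair $\{y,z\}$ have distance $1$ and all other pairs distance $0$. Given a partition into at least three sets, let $A$ be the union of the sets that contain $y$ or $z$, and let $B$ be another set. Then $e(A,B)=-2/|A|^2<0$. ∎

The inequality is strict, so the example persists when the zero distances between distinct points are replaced by small positive ones.

### C. Metric spaces

The following theorem is our main result. Logarithms are natural unless a base is shown.

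**Theorem 3.** There is an absolute constant $c>0$ such that the following hold for all $n\ge2$.

(i) Every metric space with $n$ points has $K^*(\Omega)\ge c\log^2 n$.

(ii) Let $r=\lceil64\log n\rceil$. There is a metric space with $n$ points and all distances in $[1,2]$ in which every merge-stable family has at most $(r+1)\log_2(n+1)$ sets.

Part (i) is proved in Section III. For part (ii), we take random vertices of a cube, as in [11], and perturb them in negative directions, as in [9, Lemma 2.11]. We then use the counting argument for coin weighing [12].

*Proof of (ii).* Choose $b_x\in\{0,1\}^r$ independently and uniformly for $x\in\Omega$. By Hoeffding's inequality [13], a given pair violates $3r/8\le\|b_x-b_y\|^2\le5r/8$ with probability at most $2e^{-r/32}\le2/n^2$. Hence some choice has no violation. For $x\ne y$, let
$$d(x,y)=\frac4r\|b_x-b_y\|^2-\frac12 .$$
These values lie in $[1,2]$, so $d$ is a metric. For every zero-sum vector $\nu$,
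$$Q(\nu)=\frac8r\Big\|\sum_x\nu(x)b_x\Big\|^2-\frac12\|\nu\|^2. \tag{1}$$

As $I$ ranges over all subsets of $\{1,\dots,K\}$, the pair $(|S_I|,\sum_{x\in S_I}b_x)$ takes at most $(n+1)^{r+1}$ values. If $2^K$ exceeds this number, two different subsets give the same pair. Removing their intersection leaves disjoint $I$ and $J$ with the same pair. Both are nonempty, since $|S_I|=|S_J|$. By (1), $e(S_I,S_J)<0$. ∎

**Remark 4.** A partition is merge-stable if the $K\times K$ matrix with entries $\sum_{x\in S_i,y\in S_j}g(x,y)$ is positive semi-definite. This covers the output of the hierarchical algorithm in [1], for which the matrix has zero row sums and nonpositive off-diagonal entries. In the space above, such a partition has at most $r+1=O(\log n)$ sets. Indeed, if $K>r+1$, some nonzero vector $\nu$ that is constant on each set satisfies $\sum_x\nu(x)=0$ and $\sum_x\nu(x)b_x=0$. Then $Q(\nu)<0$ by (1).

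## III. Constructing merge-stable partitions

In this section and the appendices, $d$ is a metric. The letter $c$ denotes positive absolute constants that may change from line to line. We assume that the number of points is sufficiently large, since smaller cases of Theorem 3(i) follow by decreasing $c$. We use without comment that a fixed power of its logarithm is then smaller than any fixed positive power of the number of points.

### A. Positive directions of the cohesion matrix

Let $p_x(y,z)=d(x,y)+d(x,z)-d(y,z)$. The $\Delta$-distance of [1] is $\Delta(x,A)=Q(\mu_x-\mu_A)$, which is the average of $p_x$ over $A\times A$. The following properties follow from the definitions and the triangular inequality.

**(P1)** $0\le p_x(y,z)\le2\min\{d(x,y),d(x,z)\}$, and $Q(\nu)=\sum_{y,z}p_x(y,z)\nu(y)\nu(z)$ for zero-sum $\nu$.

**(P2)** $\Delta(x,A)\ge2\bar d(x,A)/|A|\ge\bar d(A,A)/|A|$, and $|\Delta(x,A)-\Delta(y,A)|\le2d(x,y)$.

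**(P3)** $e(A,B)=\frac1{|A|}\sum_{x\in A}\Delta(x,B)-\bar d(A,A)\ge-\bar d(A,A)$.

**(P4)** The cohesion matrix of $T$ satisfies $G\mathbf 1=0$, $g(x,x)=\Delta(x,T)\ge0$ and $|g(x,y)|\le2\operatorname{diam}T$. Also, $Q(\nu)=\nu^{\top}G\nu$ for zero-sum $\nu$ supported on $T$.

The first lemma shows that a separated set forces many positive directions, even when a small error is allowed.

**Lemma 5.** Let $X$ be a metric space with $m\ge2$ points whose pairwise distances are at least $\zeta$, where $0<\zeta\le1/16$. Let $b\ge1$. Suppose that a linear map $U:\mathbb R^X\to\mathbb R^r$ satisfies $\|U\mu_x\|\le\zeta^{-b}$ for all $x$, and
$$Q(\nu)\le\|U\nu\|^2+\zeta^2\|\nu\|_1^2$$
for all zero-sum $\nu$. Then $r\ge(\log_2m)/(8b+16)$.

The second lemma shows that $r$ directions can hold many more than $r$ sets. For vectors $v_1,\dots,v_K$, we write $\bar v_I$ for their average over $I$.

**Lemma 6.** Let $0<\epsilon<K^{-2}$ and $K\le\frac r2\log_3(1/\epsilon)$. Then the unit ball of $\mathbb R^r$ contains $v_1,\dots,v_K$ with $\|\bar v_I-\bar v_J\|\ge\epsilon$ for all $I,J$.

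Both lemmas are proved in Appendix A.

### B. Well-spread data points

The next theorem is the main step. Its proof is given in Appendix B.

**Theorem 7.** Let $T\subseteq\Omega$ have $N\ge|\Omega|/2$ points, with $N$ sufficiently large, and let $\delta=N^{-1/1000}$. Suppose that $\operatorname{diam}T\le1$ and that $T$ contains at least $\delta N$ points with pairwise distances at least $\delta$. Then $T$ has a partition $S_1,\dots,S_K$ with $c\log^2N\le K\le\log^2N$ such that

(i) $e(S_I,S_J)\ge\delta^5/N$ for all $I,J$;

(ii) $\big||S_k|-N/K\big|\le\delta^9N/K$ and $|\bar d(y,S_k)-\bar d(y,T)|\le\delta^9$ for all $k$ and all $y\in\Omega$.

In particular, suppose that the ratio of the largest distance in $\Omega$ to the smallest is at most $n^{1/1000}$. Rescaling and taking $T=\Omega$ gives a merge-stable partition into $\Theta(\log^2n)$ sets of asymptotically equal sizes.

### C. Arbitrary metric spaces

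A general metric space need not contain a large well-spread subset. The next lemma handles this by collecting sets from many scales. It does not yet cover all the points. Its proof is given in Appendix C.

**Lemma 8.** Every metric space with $M$ points contains a merge-stable family of at least $c\log^2M$ sets.

To place the leftover points, call a proper subset $T_0$ of $\Omega$ *detachable* if $e(A,B)\ge0$ whenever $\emptyset\ne A\subseteq T_0$ and $B\supseteq\Omega\setminus T_0$. The following dichotomy is proved in Appendix D.

**Lemma 9.** Let $n$ be sufficiently large and $M=\lfloor n^{1/4000}\rfloor$. Then $\Omega$ has a detachable set of $M$ points, or it has a set $R$ of fewer than $M$ points such that $T=\Omega\setminus R$ satisfies the hypotheses of Theorem 7 after rescaling $d$.

*Proof of Theorem 3(i).* In the first case of Lemma 9, apply Lemma 8 to the detachable set, and make all unused points of $\Omega$ into one further set. Pairs of unions that avoid this set are covered by Lemma 8. All other pairs are covered by detachability.

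In the second case, partition $T$ by Theorem 7 and add $R$ to $S_1$. We need only check the case $R\ne\emptyset$ and $1\in I$. Let $z=\mu_{S_I}-\mu_{S_J}$ and
$$\alpha=\frac{|R|}{|S_I\cup R|}\le\frac{2KM}N\le\frac1{\delta N}.$$
Then $\mu_{S_I\cup R}-\mu_{S_J}=z+\alpha(\mu_R-\mu_{S_I})$. Theorem 7(ii) gives $|Q(z,\mu_R-\mu_{S_I})|\le4\delta^9$, and (P3) gives $Q(\mu_R-\mu_{S_I})\ge-1$. Therefore
$$e(S_I\cup R,S_J)\ge\frac{\delta^5}N-\frac{8\delta^8}N-\frac1{\delta^2N^2}>0 .\qquad∎$$

Theorem 3(i) also holds if distinct points may have distance zero, as in [1]. Add $\epsilon$ to every distance between distinct points and let $\epsilon\to0$. Since there are finitely many partitions, one of them works along a sequence of values of $\epsilon$, and hence in the limit.

## IV. Conclusion

We determined how many sets can be guaranteed when the pairwise cluster property of the K-sets$^+$ algorithm must survive all merges. The number is $2$ for semi-metric spaces and $\Theta(\log^2n)$ for metric spaces, whereas it is $n$ for spaces of negative type. The constant in our lower bound is very small, and the construction does not optimize the K-sets$^+$ objective. We do not know the best constant, or whether sets of nearly equal sizes can be used in every metric space.

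## Appendix A

Here we prove Lemmas 5 and 6.

*Proof of Lemma 5.* To each word $w$ over the alphabet $X$ we assign a probability vector $\pi_w$. The empty word receives $\mu_X$, and
$$\pi_{xw}=\tfrac34\mu_x+\tfrac14\pi_w .$$
We claim that distinct words $w,w'$ of length $L$ satisfy
$$Q(\pi_w-\pi_{w'})\ge6\zeta\,16^{-L}. \tag{2}$$
This is vacuous for $L=0$. For the induction step, consider distinct words $xw$ and $yw'$, and put $\nu=\pi_w-\pi_{w'}$. If $x=y$, the value of $Q$ is $Q(\nu)/16$, and (2) follows.

If $x\ne y$, then $Q(\mu_x-\mu_y)=2d(x,y)$, and $Q(\nu)\ge0$ by induction. The triangular inequality gives
$$|Q(\mu_x-\mu_y,\nu)|\le d(x,y)\|\nu\|_1\le2d(x,y).$$
Hence $Q(\pi_{xw}-\pi_{yw'})\ge(\frac9{16}-\frac6{16})\,2d(x,y)\ge6\zeta/16$. This proves (2).

Now take $L=\lfloor\log_{16}(1/\zeta)\rfloor\ge1$. For distinct words of length $L$,
$$\|U\pi_w-U\pi_{w'}\|^2\ge6\zeta^2-4\zeta^2>\zeta^2 .$$
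These $m^L$ points lie in a ball of radius $\zeta^{-b}$ in $\mathbb R^r$. Comparing volumes and using $1/\zeta\le16^{2L}$ gives
$$m^L\le(1+2\zeta^{-b-1})^r\le\zeta^{-(b+2)r}\le16^{2L(b+2)r}.\qquad∎$$

*Proof of Lemma 6.* Choose the $v_k$ independently and uniformly in the unit ball. Fix $I$, $J$ and $i\in I$. Given the other vectors, the event $\|\bar v_I-\bar v_J\|<\epsilon$ confines $v_i$ to a ball of radius at most $K\epsilon$. Its probability is thus at most $(K\epsilon)^r<\epsilon^{r/2}$. There are at most $3^K\le\epsilon^{-r/2}$ pairs $(I,J)$, so the union bound applies. ∎

## Appendix B

Here we prove Theorem 7. Put $\theta=\delta^{40}$ and $\eta=\delta^{10}$. Let $G$ be the cohesion matrix of $T$. By (P4), its rows have norm at most $2\sqrt N$. Write
$$G=G_++G_0+G_-,$$
where the three terms are the spectral parts for the eigenvalues above $\theta N$, in $[-\theta N,\theta N]$, and below $-\theta N$. Define
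$$r=\operatorname{rank}G_+,\quad h(x)=G_0(x,x),\quad\tau=\frac1N\sum_xh(x),\quad\sigma=\frac{\|G_0\|_F}N\le2 .$$
Let $h^+$ and $h^-$ be the positive and negative parts of $h$, so that $h=h^+-h^-$. Let $\Pi$ be the projection onto the range of $G_+$. Since $g(x,x)\ge0\ge G_-(x,x)$,
$$h^-(x)\le G_+(x,x)=(G\Pi)(x,x)\le2\sqrt{N\,\Pi(x,x)} .$$
It follows that
$$\frac1N\sum_xh^-(x)^2\le4r,\qquad\tau\ge-2\sqrt r. \tag{3}$$

**Step 1: a spectral alternative.** We show that there is an absolute constant $c_1\in(0,1)$ such that
$$r\ge c_1\log N\quad\text{or}\quad\tau\ge\delta^4\quad\text{or}\quad\sigma^2\ge\delta^{39}. \tag{4}$$
We may assume that $r\le\log N$, $\tau<\delta^4$ and $\sigma^2<\delta^{39}$. For $x\ne y$, let
$$d'(x,y)=d(x,y)+\tfrac12\big(h^-(x)+h^-(y)\big).$$
This is a metric, and its form on zero-sum vectors is $Q'(\nu)=Q(\nu)+\sum_xh^-(x)\nu(x)^2$.

We first find a set $W\subseteq T$ with $|W|\ge\delta^9N$ and a number $\zeta\in\{\delta,\delta^4/2\}$ such that $h^+\le\zeta^2$ on $W$ and $d'\ge\zeta$ on distinct points of $W$.

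- Suppose that the average of $h^-$ is at most $\delta^4$. Then the average of $h^+$ is at most $2\delta^4$, so at most $2\delta^2N$ points have $h^+>\delta^2$. Remove them from the separated set in the hypothesis, and take $\zeta=\delta$.
- Otherwise, take $\zeta=\delta^4/2$ and $W=\{x:h^-(x)\ge\zeta\}$. By (3) and the Cauchy–Schwarz inequality, $\delta^4/2\le\sqrt{4r|W|/N}$. Hence $|W|\ge\delta^9N$.

At most $\sigma^2N^2/\zeta^4\le16\delta^{23}N^2$ entries of $G_0$ exceed $\zeta^2$ in absolute value. They make up a fraction at most $32\delta^5$ of the ordered pairs of distinct points of $W$. A random subset of $W$ with $m=\lfloor1/\delta\rfloor$ points contains at most $32\delta^3<1$ such pairs on average. Fix a subset $X$ of this size that contains none.

On $X\times X$, all entries of $G_0+\operatorname{diag}(h^-)$ are at most $\zeta^2$ in absolute value. Write $G_+=U^{\top}U$, where $U$ has $r$ rows. Since $G_-$ is negative semi-definite, every zero-sum $\nu$ on $X$ satisfies
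$$Q'(\nu)\le\|U\nu\|^2+\zeta^2\|\nu\|_1^2 .$$
Moreover, $\|U\mu_x\|^2=G_+(x,x)\le2\sqrt N$. Lemma 5 applies to $(X,d')$ with $b=1000$, and it gives $r\ge c_1\log N$. This proves (4).

**Step 2: a random partition.** Let
$$r_1=\lceil c_1\log N\rceil,\qquad K=\Big\lfloor\frac{r_1}2\log_3\frac1\delta\Big\rfloor .$$
Then $c\log^2N\le K\le\log^2N$. Give the points of $T$ independent uniform labels in $\{1,\dots,K\}$. Let $\Xi_0$ be the $N\times K$ indicator matrix of the labels, with $1/K$ subtracted from every entry.

Steps 3 and 4 will specify an $N\times K$ matrix $F$, possibly depending on $\Xi_0$, with zero row sums and $|F_{xk}|\le1/K$. Select each point independently with probability $\eta$. Give each selected point $x$ an independent new label, equal to $k$ with probability $1/K+F_{xk}$. Let $S_1,\dots,S_K$ be the resulting classes, and let $\Xi$ be their centered indicator matrix.

Part (ii) holds with probability $1-o(1)$ for any such $F$. To see this, consider the constant function $1$ and the functions $d(y,\cdot)-\min_{x\in T}d(y,x)$ for $y\in\Omega$. These are at most $2N+1$ functions $f:T\to[0,1]$. By Hoeffding's inequality, with probability $1-o(1)$, the sum of each $f$ over each initial class is within $\sqrt N\log N$ of $K^{-1}\sum_Tf$, and at most $2\eta N$ points are selected. The sums over the final classes are then within $3\eta N$ of the same values. As $\eta K=o(\delta^9)$, part (ii) follows.

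It remains to choose $F$ so that part (i) holds with probability $1-o(1)$.

**Step 3: the case $r\ge r_1$.** Let the columns of $V$ be $r_1$ orthonormal eigenvectors of $G$ with eigenvalues above $\theta N$. They are orthogonal to $\mathbf 1$. Since $G^2(x,x)\le4N$, each row of $V$ has norm at most $2/(\theta\sqrt N)$.

Take $v_1,\dots,v_K\in\mathbb R^{r_1}$ from Lemma 6 with $\epsilon=\delta$, and let $\bar v$ be their average. Let the $k$th column of $F$ be
$$F_k=\frac{\theta\sqrt N}{4K}\,V(v_k-\bar v).$$
This matrix has zero row sums and entries bounded by $1/K$. The final labels are independent, and $x\in S_k$ with probability $\frac NK\pi_k(x)$, where $\pi_k=\mu_T+\frac{\eta K}NF_k$ is a probability vector. We have
$$Q(\bar\pi_I-\bar\pi_J)\ge\theta N\cdot\frac{\eta^2\theta^2}{16N}\,\delta^2=\frac{\delta^{142}}{16}.$$

By Hoeffding's inequality, with probability $1-o(1)$, all the quantities $|S_k|$ and $\sum_{x\in S_k}d(y,x)$ for $y\in T$ are within $\sqrt N\log N$ of their means. In that event, for all $y\in T$ and all $I$,
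$$\Big|\sum_xd(y,x)\big(\mu_{S_I}(x)-\bar\pi_I(x)\big)\Big|=O\Big(\frac{K\log N}{\sqrt N}\Big)\le\delta^{400}.$$
Using $Q(z)-Q(z')=Q(z-z',z+z')$, we obtain
$$e(S_I,S_J)\ge\delta^{142}/16-8\delta^{400}\ge\delta^5/N .$$

**Step 4: the case $r<r_1$.** Put $\kappa=\tau+\sigma^2/\theta$. If $\sigma^2\ge\delta^{39}$, then (3) gives $\kappa\ge1/(2\delta)$. Otherwise, (4) gives $\kappa\ge\tau\ge\delta^4$, and $\sigma+\sqrt\eta\le2\delta^5$. In both cases,
$$\kappa\ge\delta^4,\qquad\sigma+\sqrt\eta\le6\delta\kappa. \tag{5}$$

We use the relabeling to cancel the large eigendirections and to favor the positive ones among the rest. Let $\psi(\lambda)=1+\lambda/(\theta N)$ for $|\lambda|\le\theta N$, and $\psi(\lambda)=0$ otherwise. Put $\Psi=\psi(G)$ and
$$F=\frac{1-\eta}\eta(\Psi-\mathrm{Id})\,\Xi_0 .$$
The row sums of $F$ are zero. Since $|\psi(\lambda)-1|\le|\lambda|/(\theta N)$ for all $\lambda$, the rows of $\Psi-\mathrm{Id}$ have norm at most $2/(\theta\sqrt N)$. By Hoeffding's inequality, with probability $1-o(1)$, all entries satisfy
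$$|F_{xk}|\le\frac{2\log N}{\eta\theta\sqrt N}\le\frac1K .$$
If this fails, use $F=0$ instead. Let $E=\Xi-\mathbb E[\Xi\mid\Xi_0]$. Outside the failure event,
$$\Xi=(1-\eta)\Xi_0+\eta F+E=(1-\eta)\Psi\Xi_0+E .$$
With $\hat G=\Psi G\Psi$ and $C=G\Psi\Xi_0$, this gives
$$\Xi^{\top}G\Xi=(1-\eta)^2\,\Xi_0^{\top}\hat G\Xi_0+(1-\eta)(C^{\top}E+E^{\top}C)+E^{\top}GE. \tag{6}$$
For $|\lambda|\le\theta N$, we have $\lambda\psi(\lambda)^2\ge\lambda+\lambda^2/(\theta N)$ and $0\le\psi(\lambda)\le2$. Hence
$$\operatorname{tr}\hat G\ge\kappa N,\qquad\|\hat G\|_F\le4\sigma N,\qquad\|G\Psi\|_F\le4N. \tag{7}$$

We need two second-moment bounds. Suppose that $Y$ has independent centered rows $Y_x$ with $\|Y_x\|^2\le2$ and $\mathbb E\|Y_x\|^2\le\gamma\le1$. For a fixed matrix $A$ and a fixed symmetric matrix $B$,
$$\mathbb E\|A^{\top}Y\|_F^2\le\gamma\|A\|_F^2,\qquad\mathbb E\big\|Y^{\top}BY-\mathbb E[Y^{\top}BY]\big\|_F^2\le2\gamma\|B\|_F^2. \tag{8}$$
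Both follow by expanding, since the terms indexed by different points, or by different unordered pairs of points, are uncorrelated. The bounds apply to $\Xi_0$ with $\gamma=1$. Conditionally on $\Xi_0$, they apply to $E$ with $\gamma=2\eta$, because each label changes with probability at most $\eta$.

Let $P$ be the projection onto the zero-sum vectors of $\mathbb R^K$. By (7) and (8), the three terms in (6) behave as follows, with deviations measured by the root mean square of the Frobenius norm.

- $\Xi_0^{\top}\hat G\Xi_0$ has mean $(\operatorname{tr}\hat G/K)P$, and deviates from it by $O(\sigma N)$.
- $C^{\top}E$ deviates from zero by $O(\sqrt\eta N)$.
- $E^{\top}GE$ has conditional mean $\sum_xg(x,x)\operatorname{Cov}(E_x\mid\Xi_0)$, which is positive semi-definite by (P4). It deviates from this mean by $O(\sqrt\eta N)$.

By (5) and Markov's inequality, the total deviation is at most $\delta\kappa N\log N$ with probability $1-o(1)$. Since $\Xi\mathbf 1=0$, we then have
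$$a^{\top}\Xi^{\top}G\Xi a\ge\frac{\kappa N}{2K}\|Pa\|^2\quad\text{for all }a\in\mathbb R^K .$$

Take $a_k=1/|S_I|$ on $I$, $a_k=-1/|S_J|$ on $J$, and $a_k=0$ elsewhere. As $G\mathbf 1=0$, the left side equals $e(S_I,S_J)$. Two coordinates of $a$ differ by at least $2/N$, so $\|Pa\|^2\ge2/N^2$. Thus $e(S_I,S_J)\ge\kappa/(KN)\ge\delta^5/N$. ∎

## Appendix C

Here we prove Lemma 8. Let $\rho=M^{-10^{-6}}$ and $N=\lceil\rho^{-15000}\rceil$, so that $N\le M^{1/8}$.

Let $A_0$ be the whole space. Given $A_j$, put $D_j=\operatorname{diam}A_j$, and let $A_{j+1}$ be a largest subset of $A_j$ with diameter at most $\rho D_j$. Stop at the first index $\ell$ with $|A_\ell|<\sqrt M$, and fix $o\in A_\ell$.

**Case 1: $\ell\ge\log^2M$.** Let $K=\lceil\log^2M\rceil$. For $0\le j<K$, choose $x_j\in A_j$ with $d(o,x_j)\ge D_j/2$. For $i<j$, we have $d(o,x_j)\le2\rho\,d(o,x_i)$. Normalize the matrix $(p_o(x_i,x_j))$ to have unit diagonal. By (P1), its off-diagonal entries then lie between $0$ and $\sqrt{2\rho}<1/K$. The matrix is therefore positive semi-definite, and (P1) shows that the $K$ singletons $\{x_j\}$ are merge-stable.

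**Case 2: for some $j<\ell$, the set $A_j$ contains $N$ points with pairwise distances above $\rho^{15}D_j$.** Rescale so that $D_j=1$. Since $N^{-1/1000}\le\rho^{15}$, Theorem 7 applies to these $N$ points, regarded as the whole space. It gives at least $c\log^2M$ sets.

**Case 3: neither of the above holds.** We choose some of the scales, build sets at each of them, and check that the combined family is merge-stable.

*Choosing the scales.* For $j<\ell$, a maximal separated subset divides $A_j$ into fewer than $N$ cells, each within distance $\rho^{15}D_j$ of its center. Call a cell *heavy* if it has at least $M^{1/8}$ points. The other cells contain at most $M^{1/4}$ points in total.

Let $X_j$ be a maximal set of centers of heavy cells with pairwise distances at least $\rho D_j/4$. Every point of a heavy cell is within $\rho D_j/2$ of $X_j$. By the choice of $A_{j+1}$,
$$|X_j|\,|A_{j+1}|\ge|A_j|-M^{1/4}\ge(1-M^{-1/4})|A_j| .$$
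Multiplying over $j<\ell$ gives $\prod_j|X_j|\ge\sqrt M/2$.

If $|X_j|>1/\rho$, keep only $\lfloor1/\rho\rfloor$ of its points. As $|X_j|<N$, this reduces $\log|X_j|$ by at most a constant factor. Then keep the residue class of indices modulo $15$ with the largest sum of $\log|X_j|$, and discard the indices with $|X_j|=1$. We call the remaining indices *levels*. They satisfy
$$\sum_{\text{levels }j}\log|X_j|\ge c\log M. \tag{9}$$

*Building the sets.* Fix a level $j$ and rescale so that $D_j=1$. Write $X=X_j$ and $m=|X|$. Let $U^{\top}U$ be the spectral part of the cohesion matrix of $X$ for the eigenvalues above $\rho^3$. Then $\|U\mu_x\|^2\le2m\le2/\rho$, and $Q(\nu)\le\|U\nu\|^2+\rho^3\|\nu\|_1^2$ for zero-sum $\nu$ on $X$.

By Lemma 5 with $\zeta=\rho/4$ and $b=1$, there are at least $r_j=\lceil(\log_2m)/24\rceil$ such eigenvalues. Let the columns of $V$ be $r_j$ corresponding orthonormal eigenvectors. Apply Lemma 6 with $\epsilon=\rho$ and $K_j=\lfloor\frac{r_j}2\log_3(1/\rho)\rfloor$, and put
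$$\pi_k=\mu_X+\rho^4Vv_k .$$
These are probability vectors on $X$, since $V^{\top}\mathbf 1=0$ and $\rho^4\le1/m$. They satisfy
$$\|\pi_k-\mu_X\|_1\le\rho^3,\qquad Q(\bar\pi_I-\bar\pi_J)\ge\rho^{13}. \tag{10}$$
By (9), the total number $K=\sum_jK_j$ satisfies $c\log^2M\le K\le\log^4M$.

Let $s=\lceil\rho^{-16}\rceil$. Round each entry of $s\pi_k$ up or down so that the sum remains $s$. Form $S_k$ by taking that many unused points from each corresponding cell. This is possible at all levels, because the cells are heavy and $Ks\le M^{1/8}$. We obtain $K$ disjoint sets, all of size $s$.

*Checking merge-stability.* Let $I,J$ be index sets in the combined family. Let $j$ be the smallest level that occurs in $I\cup J$, and rescale so that $D_j=1$. All the sets involved lie in $A_j$. Let $I'\subseteq I$ and $J'\subseteq J$ be the indices of level $j$, and put $\alpha=|I'|/|I|$ and $\beta=|J'|/|J|$.

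Move each point of a set of level $j$ to the center of its cell, and each point of a set of a later level to $o$. No point moves by more than $\rho^{15}$. Undoing the rounding then changes each probability vector by at most $|X_j|/s\le\rho^{15}$ in the $\ell_1$ norm. Hence
$$e(S_I,S_J)=Q(z)+O(\rho^{15}),\qquad z=\alpha\bar\pi_{I'}-\beta\bar\pi_{J'}-(\alpha-\beta)\mu_o,$$
where a term with an empty index set is omitted.

If $\alpha=\beta$, both are at least $1/K$, and (10) gives $Q(z)\ge\rho^{13}/K^2$.

If $\alpha\ne\beta$, then $|\alpha-\beta|\ge K^{-2}$. By (10), $z$ is within $2\rho^3$ of $(\alpha-\beta)(\mu_{X_j}-\mu_o)$ in the $\ell_1$ norm. By (P2), $\Delta(o,X_j)\ge\bar d(X_j,X_j)/|X_j|\ge\rho^2/8$. Thus $Q(z)\ge\rho^2/(8K^4)-O(\rho^3)$.

In both cases, $e(S_I,S_J)>0$ for large $M$. ∎

## Appendix D

Here we prove Lemma 9. Let $\epsilon=1/(4M)$. For $x\in\Omega$ and $t>0$, put
$$\phi_x(t)=\frac1n\sum_{z\in\Omega}\min\{d(x,z)/t,\,1\}.$$
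The function $\min_x\phi_x(t)$ is continuous, equals $1-1/n$ for small $t$, and tends to $0$ as $t\to\infty$. So it equals $\epsilon$ at some $t$. Rescale so that this $t$ is $1/2$, and let $o$ attain the minimum. Put $R=\{x:d(o,x)>1/2\}$.

**Case 1: $|R|\ge M$.** We show that any $M$-point set $T_0\subseteq R$ is detachable. Write $r_z=d(o,z)$. For $y\in T_0$, we have both $p_y(z,z')\ge0$ and $p_y(z,z')\ge2r_y-2r_z-2r_{z'}$. Hence
$$p_y(z,z')\ge2r_y\big(1-\min\{r_z/r_y,1\}-\min\{r_{z'}/r_y,1\}\big).$$
Let $B\supseteq\Omega\setminus T_0$. Since $|B|\ge n/2$ and $r_y>1/2$, each minimum has average at most $2\epsilon$ over $B$. Thus $\Delta(y,B)\ge2r_y(1-1/M)$. For nonempty $A\subseteq T_0$, the triangular inequality gives
$$\bar d(A,A)\le2(1-1/|A|)\,\bar d(o,A)\le2(1-1/M)\,\bar d(o,A).$$
By (P3), $e(A,B)\ge0$.

**Case 2: $|R|<M$.** Let $T=\Omega\setminus R$ and $N=|T|$. Then $\operatorname{diam}T\le1$. For each $x\in T$, the inequality $\phi_x(1/2)\ge\epsilon$ gives
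$$\bar d(x,T)\ge\tfrac12(\epsilon-M/n)\ge\epsilon/4 .$$
The average of $\Delta(x,T)$ over $T$ equals $\bar d(T,T)\ge\epsilon/4$, and $\Delta(x,T)\le2$ on $T$. So the set
$$Y=\{x\in T:\Delta(x,T)\ge\epsilon/8\}$$
has at least $\epsilon N/16$ points. By (P1), each $x\in Y$ satisfies $\Delta(x,\Omega)\ge(N/n)^2\epsilon/8\ge\epsilon/10$.

Suppose that some $x\in Y$ has at least $M$ points within distance $\epsilon/100$, counting $x$ itself. Let $T_0$ consist of $M$ of them, including $x$. Its diameter $D$ satisfies $5D\le\epsilon/10\le\Delta(x,\Omega)$. Let $B\supseteq\Omega\setminus T_0$. Every pair outside $B\times B$ has a member in $T_0$, so $p_x\le2D$ on such pairs. Hence
$$\Delta(x,B)\ge\Delta(x,\Omega)-2D\ge3D .$$
By (P2), $\Delta(y,B)\ge D$ for all $y\in T_0$. By (P3), $T_0$ is detachable.

If there is no such $x$, a greedy selection from $Y$ gives at least $\epsilon N/(16M)=N/(64M^2)$ points with pairwise distances above $\epsilon/100=1/(400M)$. Since $M\le n^{1/4000}$ and $N\ge n/2$, both $1/(64M^2)$ and $1/(400M)$ exceed $N^{-1/1000}$ for large $n$. Thus $T$ satisfies the hypotheses of Theorem 7. ∎
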